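# The Price of a Band Edge: Controller Order and Stability Margins in Multiband Control Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many controller states are needed to come within $\varepsilon$ of the optimal value of a multiband $H_\infty$ problem. The plant is scalar, the bands tile the frequency axis, each band carries one regular scalar channel, and the two constraint circles at each band edge are distinct and not tangent. Unless a finite-order controller is optimal, the least order is asymptotic to $(m/\pi^2)\log^2(1/\varepsilon)$, where $m$ is a weighted count of the edges. We also find the cost of two stability constraints, up to constant factors. When one channel is bounded by a step function, $m$ is the number of steps, shifting the poles by a small $\alpha$ costs no performance but requires order $\log^2(1/\varepsilon)+\alpha/\varepsilon$, and a distance to instability $\beta$ costs $\beta/\log(1/\beta)$ in performance even at unlimited order.

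**Keywords:** $H_\infty$ synthesis, multiband design, controller order, distance to instability, rational approximation.

## 1 Introduction

This paper concerns the complexity of controllers which nearly minimize the multiband cost

$$f(K)=\max_{i=1,\dots,N}\ \sup_{\omega\in I_i}|T_i(K,j\omega)|, \tag{1}$$

where $T_i$ is a closed-loop channel and $I_i$ a frequency interval. Apkarian and Noll [1] minimize (1) at fixed controller order, and so avoid the extra states of band-selecting weights. They secure stability by prescribing either a distance to instability $\beta$ (their model I) or a pole shift $\alpha$ (their model II). In their experiments the two thresholds are given the same size. This raises two questions:

- Are the extra states an artifact of the weights, or does a band edge require them under any design method?
- Do the two stability models have the same cost?

Let $\gamma_*$ be the infimum of (1) over stabilizing controllers of all orders. Let $k(\varepsilon,\alpha)$ be the least order of a stabilizing controller with $f(K)\le\gamma_*+\varepsilon$ and closed-loop poles in $\operatorname{Re}s\le-\alpha$. (Our sign for $\alpha$ is opposite to that of [1].) Let $\gamma^{\rm I}(\beta)$ be the infimum over all orders and realizations whose closed loop has distance to instability at least $\beta$.

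For scalar problems satisfying hypotheses (H1), (H2) of section 2, and whose infimum is not attained, we prove

$$k(\varepsilon,0)\sim\frac m{\pi^2}\log^2\frac1\varepsilon, \tag{2}$$

$$k(\varepsilon,\alpha)\asymp\log^2\frac1\varepsilon+\alpha\,\varepsilon^{-1/\nu_*}, \tag{3}$$

$$\gamma^{\rm I}(\beta)-\gamma_*\asymp\Big(\frac{\beta}{\log(1/\beta)}\Big)^{\nu_*}, \tag{4}$$

for small $\varepsilon,\alpha,\beta$. Each edge has an index $\nu_e\in\{1,2,\dots,\infty\}$, and $m=\sum1/\nu_e$, $\nu_*=\min\nu_e$. An edge at which only the level of the bound changes has index 1, whatever the size of the jump. One such edge suffices to exclude attainment.

Band-restricted extremal problems without an order constraint are classical; see [10] for sensitivity trade-offs and [2] for the function theory. Hankel operators with jumps are analyzed in [11], and an irrational optimum in decentralized control is exhibited in [8]. The closest quantitative result we know concerns a one-band Bode–Fano problem over a restricted class of passive networks. There Churilov [3] proves non-attainment and an error $O(\sqrt{\log k/k})$ with $k$ modes, without a lower bound on the rate.

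Root-exponential rates in rational approximation go back to Newman [9] and Gonchar [5], with sharp asymptotics for $x^a$ due to Stahl [12]. These theorems do not yield (2), since our optimum may be discontinuous and then has no uniform rational approximation. We do borrow Newman's logarithmic integral and the tapered trapezoidal rule of [6, 13]. The new ingredients are an estimate valid for every near-optimal controller, and a smoothing of the optimum which leaves just enough slack for approximation.

Section 2 states the hypotheses, and section 3 describes the optimum near an edge. Section 4 contains the estimate behind all lower bounds. Formulas (2), (3) and (4) are proved in sections 5, 6 and 7. Section 8 treats the benchmark of [1].

### Notation

$H^p$ denotes the Hardy space of a half-plane, and $RH_\infty$ the stable proper real rational functions. We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on the problem and on auxiliary parameters already fixed, but not on $\varepsilon,\alpha,\beta$. The letter $c$ denotes positive constants of this kind, and $\ell=\log(1/\varepsilon)$. We put $\varphi^*(z)=\overline{\varphi(\bar z)}$. Powers $z^\mu$ are continued from $0\le\arg z\le\pi$.

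We use three standard facts [4, 7].

- A measure on the extended imaginary axis which annihilates the half-plane algebra is $g\,d\omega$ with $g\in H^1$ (F. and M. Riesz).
- The Hilbert transform maps $L^1$ boundedly into weak $L^1$ (Kolmogorov).
- Two $H^1$ functions on a half-disc whose boundary values on the diameter are conjugate extend holomorphically across it (reflection).

## 2 The multiband problem

Let $(A,B,C)$ be a stabilizable and detectable single-input single-output plant of order $n$, with $B,C\ne0$. For a controller of order $k$, let $A_{\rm cl}$ be the closed-loop state matrix, of size $n+k$. Choose $F,L$ such that $A_F=A+BF$ and $A_L=A+LC$ are Hurwitz. The Youla parametrization [14, Ch. 12] reads

$$\dot{\hat x}=A\hat x+Bu-L(y-C\hat x),\qquad u=F\hat x+Q(s)(y-C\hat x). \tag{5}$$

A parameter $Q\in RH_\infty$ gives a controller of order $n+\deg Q$. The closed-loop poles are those of $Q$ and the eigenvalues of $A_F,A_L$. Conversely, every stabilizing controller has the transfer function of (5) for some $Q$ realizable with state matrix $A_{\rm cl}$. To see this, regard $y-C\hat x$ as input and $u-F\hat x$ as output. Order and degree are therefore interchangeable up to $n$.

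Each scalar channel has the form $T_i=a_i+b_iQ$ with fixed real rational $a_i,b_i$. We assume:

- **(H1)** $I_i=[\omega_{i-1},\omega_i]$ with $0=\omega_0<\dots<\omega_N=\infty$ and $N\ge2$. On $jI_i$, the point at infinity included, $a_i$ and $b_i$ have no poles and $b_i$ has no zeros.

The points $\omega_e$, $1\le e<N$, are the *edges*. At an edge the bound $f\le\gamma_*$ confines $Q(j\omega_e)$ to the two discs $|a_i+b_iq|\le\gamma_*$, $i=e,e+1$.

- **(H2)** $\gamma_*>0$, and at each edge the boundary circles of these discs are distinct and not tangent.

Since $Q$ is continuous, $\gamma_*$ is at least the level

$$\gamma_e=\frac{|a_e/b_e-a_{e+1}/b_{e+1}|}{1/|b_e|+1/|b_{e+1}|}\,(j\omega_e) \tag{6}$$

at which the discs first meet. Thus (H2) gives $\gamma_*>\gamma_e$. Every edge is then either *nested*, with one disc in the interior of the other, or *crossing*, with circles meeting at two points. Two different bounds on the same channel produce a nested edge.

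Until section 8 we scale the channels so that $\gamma_*=1$. We write $a,b$ for the functions equal to $a_i,b_i$ on $\pm jI_i$.

## 3 The optimum near a band edge

### 3.1 Duality

**Lemma 1.** *There are $Q_*\in H^\infty$, real on the positive real axis, and $g\in H^1\setminus\{0\}$ such that $T_*=a+bQ_*$ satisfies*

$$|T_*|=1,\qquad gT_*/b=|g/b| \tag{7}$$

*almost everywhere on the imaginary axis. Both $Q_*$ and $g$ extend holomorphically across the extended axis, except possibly at the points $\pm j\omega_e$.*

**Proof.** We follow the classical duality argument [4, Ch. IV], paying attention to the edges. By density and symmetrization, $\gamma_*$ is unchanged if $Q$ ranges over the complex half-plane algebra. The Hahn–Banach theorem gives measures $\varpi_i$ on $I_i\cup-I_i$, of total variation 1 altogether, such that

$$\sum\int b_iQ\,d\varpi_i=0\ \text{ for all }Q,\qquad \sum\int a_i\,d\varpi_i=1.$$

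Hence $\sum b_i\varpi_i=g\,d\omega$ with $g\in H^1$. So $\varpi_i$ equals $(g/b_i)\,d\omega$, apart from atoms at the edges.

Two atoms $t_e,t_{e+1}$ at one edge satisfy $b_et_e+b_{e+1}t_{e+1}=0$. They contribute at most $\gamma_e<1$ times their mass to $\sum\int a_i\,d\varpi_i$. The absolutely continuous part annihilates all $bQ$, so it contributes at most its mass. There are therefore no atoms.

Let $Q_*$ be a weak-$*$ limit point of a minimizing sequence. Then $|T_*|\le1$ and $\int T_*g/b=1=\int|g/b|$. Since $g\neq0$ almost everywhere, (7) follows.

On each band, $gT_*/b$ is real, and $g/b$ and $gT_*^2/b$ are conjugate. By reflection, $g$ extends holomorphically and $T_*$ meromorphically. Being unimodular, $T_*$ has no pole on the axis. At infinity use $s^2g$ and the variable $1/s$. □

Note that (7) determines $Q_*$ uniquely.

### 3.2 Normal form and edge index

Fix an edge and put $z=j(s-j\omega_e)$, so that $\operatorname{Im}z=\operatorname{Re}s$. Real values of $z$ are written $x$, and subscripts $\pm$ refer to the bands on the sides $\pm x>0$. Let $U=\{|z|<r,\ \operatorname{Im}z>0\}$ with $r$ small. Define

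$$H_\pm(z,q,q')=1-(a_\pm+b_\pm q)(a_\pm^*+b_\pm^*q').$$

The constraint discs are $H_\pm(x,q,\bar q)\ge0$.

By (H2), the product of the reflections in the two circles has two distinct fixed points on the Riemann sphere. They depend real analytically on $x$. Send them to $0$ and $\infty$ by a Möbius map

$$Z=\Phi_z(q)=u_2/u_1,\qquad u_1\partial_qu_2-u_2\partial_qu_1=1,$$

where $u_1,u_2$ are affine in $q$ with coefficients holomorphic near $z=0$. The discs become half-planes or concentric discs.

Write $u_i^*$ for the form with starred coefficients, evaluated at $q'$. After rescaling $Z$, there are holomorphic $\lambda_\pm,\mu$ with $\lambda_\pm(x)>0$ such that, at a crossing edge,

$$2jH_+=\lambda_+(u_2u_1^*-u_1u_2^*),\qquad 2jH_-=\lambda_-(e^{-j\pi\mu}u_2u_1^*-e^{j\pi\mu}u_1u_2^*), \tag{8}$$

with $\mu(x)$ real and $0<|\mu|<1$. At a nested edge,

$$H_+=\lambda_+(u_1u_1^*-u_2u_2^*),\qquad H_-=\lambda_-(e^{2j\pi\mu}u_1u_1^*-u_2u_2^*), \tag{9}$$

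with $\mu(x)$ purely imaginary and nonzero. On both sides of the edge the constraint now reads

$$\operatorname{Im}(x^{-\mu}Z)\ge0\ \text{ (crossing)},\qquad |x^{-\mu}Z|\le1\ \text{ (nested)}. \tag{10}$$

Put $\sigma=\operatorname{Re}\mu(0)\in(-1,1)$. Then $|z^{\mu(z)}|\asymp|z|^\sigma$ for bounded $\arg z$.

**Lemma 2.** *The maps $\Phi$ and the function $g$ can be chosen so that, at every edge,*

$$Z_*:=\Phi_z(Q_*)=\xi(z)z^{\mu(z)},\qquad |g|\asymp|z|^{-\sigma},\qquad |u_1(z,Q_*)|\asymp1 \tag{11}$$

*on $U$, with $\xi$ holomorphic at $0$. At a nested edge $|\xi(x)|=1$. At a crossing edge $\xi(x)$ is real and $Z_*\to0$ as $z\to0$.*

**Proof.** Put $\hat u_i=u_i(z,Q_*)$ and

$$G_1=g\hat u_1^2z^\mu,\qquad G_0=g\hat u_1\hat u_2,\qquad G_2=g\hat u_2^2z^{-\mu}.$$

Condition (7) says that $H_\pm=0$ and $g=-|g/b|\,\partial_qH_\pm$ at $(x,Q_*,\bar Q_*)$ for $\pm x>0$. We insert (8) or (9) and use the normalization of $u_1,u_2$.

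At a crossing edge this gives $-jG_1\ge0$, $-jG_2\ge0$ and $-jG_0$ real, on both sides. Reflection applies to $zG_1$, $zG_2$ and $G_0$. The signs exclude simple poles, so all $G_i$ are holomorphic at $0$, and $G_1,G_2$ have even order.

At a nested edge it gives $G_0\ge0$ and $G_2=\bar G_1$, so the $G_i$ are again holomorphic. They have equal moduli on the axis, hence a common even order.

Since $|\hat u_1|+|\hat u_2|\asymp1$, we have $|g|\asymp|G_1||z|^{-\sigma}+|G_2||z|^\sigma$. If $G_1(0)=G_2(0)=0$, then $g\cdot(1+z^{-2})$ belongs to $H^1$ and still satisfies (7). This replacement lowers the orders by two and leaves those at the other edges unchanged. So we may assume that $G_1(0),G_2(0)$ are not both zero.

At a crossing edge the substitution $(u_1,u_2,\mu)\to(u_2,-u_1,-\mu)$ preserves (8) and exchanges $G_1$ and $G_2$. Use it to arrange $G_1(0)\ne0$, and also $\sigma>0$ if $G_2(0)\neq0$. In both cases the claims now follow with $\xi=G_0/G_1$, because $G_0^2=G_1G_2$. □

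The *index* of the edge is $\nu_e=1+\operatorname{ord}_0\xi$, with $\nu_e=\infty$ if $\xi\equiv0$. Nested edges have index 1. We set

$$m=\sum_{e=1}^{N-1}\frac1{\nu_e},\qquad \nu_*=\min_e\nu_e. \tag{12}$$

At an edge of finite index $\nu$ we write $\kappa=\nu-1+\sigma\ge0$, so that $|Z_*|\asymp|z|^\kappa$.

**Remark 3.1.** At an edge of infinite index $Q_*$ is holomorphic. If $m=0$, reflection in the circles of the first band extends $Q_*$ meromorphically to the sphere. Then $Q_*$ is rational and $\gamma_*$ is attained. Theorem 5.1 shows that $\gamma_*$ is never attained when $m>0$.

## 4 A necessary condition for near-optimality

The next lemma says that an inner function which cancels the reflected singularities of a near-optimal $Q$ must be small near each edge.

**Lemma 3.** *Fix $p>0$ and an edge of finite index $\nu$. Let $Q\in RH_\infty$ have cost at most $1+\varepsilon$, with $\varepsilon$ small. Let $\Theta$ be a finite Blaschke product for $\operatorname{Im}z>0$, or an exponential $e^{jtz}$ with $t>0$. Suppose $R$ is holomorphic near $\overline U$, with $|R|\le\varepsilon^{-p}$ on $U$ and $|R-\Theta\bar Q|\le\varepsilon$ on $(-r,r)$. Then*

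$$|\Theta(jy)|\lesssim(\varepsilon/y^\nu)^{1/2},\qquad 0<y\le1/\ell, \tag{13}$$

*with a constant independent of $Q,\Theta,R$.*

**Proof.** We may assume $y^\nu\ge M_0\varepsilon$ with $M_0$ large, since $|\Theta|\le1$.

1) Put $T=a+bQ$ and $\Delta=g(Q_*-Q)\in H^1$. By (7),

$$\operatorname{Re}\Delta=|g/b|\,(1-\operatorname{Re}\bar T_*T)\ge-\varepsilon|g/b|.$$

As $\int\Delta=0$, we get $\int|\operatorname{Re}\Delta|\lesssim\varepsilon$. Since $-3\varepsilon\le1-|T|^2\le2(1-\operatorname{Re}\bar T_*T)$, also $\int|g|\,|1-|T|^2|\lesssim\varepsilon$.

By Kolmogorov's theorem, the function

$$\Psi=|\Delta|+|g|\,\big|1-|T|^2\big|+\varepsilon|g|$$

has weak $L^1$ norm $O(\varepsilon)$. The Poisson measure $\mathsf P_y$ of the point $jy$ has density at most $1/(\pi y)$, so $\mathsf P_y\{y\Psi/\varepsilon>t\}\lesssim1/t$. Combining this with the Schwarz formula for $\Delta$, we obtain

$$\int\log(1+y\Psi/\varepsilon)\,d\mathsf P_y\lesssim1,\qquad |\Delta(jy)|\lesssim\varepsilon/y. \tag{14}$$

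2) The functions $P_\pm=\Theta\,H_\pm(z,Q,R/\Theta)$ are holomorphic on $U$ and $O(\varepsilon^{-p})$. On the side $\pm x>0$ we have $|gP_\pm|\lesssim\Psi$. On the other side $|H_\pm(x,Q_*,\bar Q_*)|\lesssim|x|^\kappa$, so there $|gP_\pm|\lesssim|x|^{\nu-1}+\Psi$.

Seen from $jy$ in $U$, each real radius has harmonic measure $\frac12-O(y)$, dominated by $\mathsf P_y$. The semicircle has measure $O(y)$. Subharmonicity, (14) and $\varepsilon/y\le y^{\nu-1}$ give

$$\log|gP_\pm(jy)|\le\tfrac12\log(\varepsilon/y)+\tfrac12\log y^{\nu-1}+O(1+y\ell).$$

By (11), this means $|P_\pm(jy)|\lesssim y^\kappa(\varepsilon/y^\nu)^{1/2}$.

3) By (14), $|Q-Q_*|(jy)\lesssim y^\kappa\varepsilon/y^\nu$. For $M_0$ large, the forms $u_i$ evaluated at $Q(jy)$ therefore satisfy $|u_1|\asymp1$ and $|u_2|\asymp y^\kappa$.

Because $e^{2j\pi\mu(0)}\ne1$, the system (8) or (9) can be solved for the two products occurring in it. Hence

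$$|\Theta u_1^*|+|\Theta u_2^*|\lesssim y^{-\kappa}\max|P_\pm|\quad\text{at }jy.$$

The constant 1 is a linear combination of $u_1^*,u_2^*$ with bounded coefficients. This proves (13). □

In particular there is a constant $M_*$, depending on $p$, such that

$$|\Theta(jy_*)|\le e^{-1}\quad\text{at } y_*=M_*\varepsilon^{1/\nu}. \tag{15}$$

## 5 The order of near-optimal controllers

### 5.1 Smoothing the optimum

Fix $\eta\in(0,1)$ and an edge of finite index $\nu$. Put

$$\delta=\varepsilon^{1/\nu},\qquad v=z+j\delta,\qquad \Lambda(x)=\delta^{\nu+\eta}|x+j\delta|^{\sigma-1-\eta}.$$

We move the singularity of $Q_*$ to $-j\delta$ while gaining slack $\Lambda$ in the constraint. The slack comes from

$$\chi(w)=-w^{-1}+c_0e^{j\pi\eta/2}w^{-1-\eta}.$$

For $c_0>0$ small, real $t\ne0$, $w=t+j$, and $\mu$ in a compact subset of $(-1,1)$, we have

$$\operatorname{Im}\big[w^\mu t^{-\mu}\chi(w)\big]\gtrsim|w/t|^\mu|w|^{-1-\eta}. \tag{16}$$

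Indeed, the first term of $\chi$ contributes $|w/t|^\mu|w|^{-1}\sin((1-\mu)\operatorname{arccot}|t|)>0$. The sine of the argument of the second contribution tends to $\sin(\pi\eta/2)$ as $t\to\pm\infty$. This gives (16) for large $|t|$, and a small $c_0$ gives it for the remaining $t$.

At a crossing edge write $\xi=z^{\nu-1}\xi_0$ and define

$$Z_\delta=\xi_0\,v^{\nu-1+\mu}\sum_{l=0}^{\nu}\binom{\nu-1+\mu}{l}\Big(\frac{-j\delta}v\Big)^l+M\delta^{\nu-1}v^\mu\chi(v/\delta).$$

At a nested edge define

$$Z_\delta=\xi\,v^\mu\exp\big(-j\mu\delta/v+jM\chi(v/\delta)\big).$$

Set $Q_\delta=\Phi_z^{-1}(Z_\delta)$ and $q_0=\Phi_z^{-1}(0)$. The function $q_0$ is holomorphic at $0$.

**Lemma 4.** *Fix $M$ large, then $r$ and $\theta$ small. For small $\varepsilon$, $Q_\delta$ is holomorphic on*

$$V=\{|z|\le2r,\ \operatorname{Im}z\ge-\tan\theta\,\max(|\operatorname{Re}z|,\delta)\},$$

*and*

*(i) $|Q_\delta-q_0|\lesssim|v|^\kappa$ on $V$;*

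*(ii) $Q_\delta-Q_*=O(\varepsilon)$ on $V\cap\{|z|\ge r/2\}$;*

*(iii) $|a+bQ_\delta|\le1-c\Lambda(x)$ for real $x$ with $0<|x|\le r$.*

**Proof.** Expand $z^\mu=v^\mu(1-j\delta/v)^\mu$ and likewise $z^{\nu-1+\mu}$. For bounded arguments this gives

$$|Z_\delta|\lesssim|v|^\kappa\quad(|v|\ge\delta/4),\qquad Z_\delta/Z_*=1+O\big((\delta/|z|)^\nu\big)\quad(|z|\ge2\delta). \tag{17}$$

At a crossing edge, the binomial sum contributes $O(\delta^{\nu+1}|v|^{\sigma-2})=O(\Lambda)$ to $|x|^\mu\operatorname{Im}(x^{-\mu}Z_\delta)$. This is immediate for $|x|\le2\delta$. For larger $|x|$ it follows from the binomial remainder, since $\xi$ is real. By (16), the other term contributes at least $cM\Lambda$.

At a nested edge, (16) with $\mu=0$ gives

$$\log|x^{-\mu}Z_\delta|\le O(\delta^2/|v|^2)-cM\Lambda.$$

In both cases, for $M$ large, $Z_\delta(x)$ satisfies (10) and lies at distance $\gtrsim\Lambda$ from the boundary.

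All claims follow once $Z_\delta(V)$ stays away from the pole $\Phi_z(\infty)$ of $\Phi_z^{-1}$. At a crossing edge this holds because $Z_\delta$ is small.

At a nested edge let $\bar\rho$ be the larger of the two radii at $z=0$, so that $|\Phi_0(\infty)|>\bar\rho$. By (10), (17) and the maximum principle, $|Z_\delta|\le\bar\rho+o(1)$ on the upper half of $V$ as $r$ and $\delta/r$ tend to zero. Cauchy's estimate gives $|Z_\delta'|\lesssim1/|v|$, so the bound increases by only $O(\theta)$ on the rest of $V$. The same bound holds for $Z_*$ on $V\cap\{|z|\ge r/2\}$. □

### 5.2 Reduction to local Cauchy integrals

We carry out this construction at every edge of finite index and take its mirror image at $-j\omega_e$. Let $\tilde Q$ equal $Q_\delta$ in the discs $|z|<r$, and $Q_*$ elsewhere.

Let $\Gamma_e$ be the lower boundary of $V$ within $|z|\le r$. Complete these arcs and their mirror images by fixed arcs to a symmetric closed contour $\Gamma$ in the open left half-plane. By Lemma 1 we can do so with $\tilde Q$ piecewise holomorphic on the unbounded side of $\Gamma$. Orient $\Gamma$ as the boundary of that side and put

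$$Y(s)=Q_*(\infty)+\frac1{2\pi j}\int_\Gamma\frac{\tilde Q(\zeta)}{\zeta-s}\,d\zeta.$$

By Cauchy's formula, $Y-\tilde Q$ is a sum of Cauchy integrals of the jumps $Q_\delta-Q_*$ over arcs of $|z|=r$. By (ii) the jumps are holomorphic and $O(\varepsilon)$ near these arcs, so the arcs can be moved a fixed distance away from any given point of the axis. Hence $Y-\tilde Q=O(\varepsilon)$ on the axis.

Now split off the local terms

$$J_e(z)=\frac1{2\pi j}\int_{\Gamma_e}\frac{h(\zeta)}{\zeta-z}\,d\zeta,\qquad h=Q_\delta-q_0=O(|\zeta|^\kappa),$$

and their mirror images. Deform the integrals of $q_0$ onto the lower arcs of $|z|=r$. What remains of $Y-Q_*(\infty)$ is a Cauchy integral $J_0$ with bounded density on fixed curves in the open left half-plane.

It suffices to approximate $J_0$ within $O(\varepsilon)$, and each $J_e$ by a stable rational $\hat J_e$ with

$$|J_e-\hat J_e|\le\vartheta\Lambda+O(\varepsilon)\quad\text{on }\mathbb R, \tag{18}$$

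where $\vartheta$ is a sufficiently small constant. Indeed, (iii) absorbs $\vartheta\Lambda$ for $|x|\le r$, and $\Lambda=O(\varepsilon)$ elsewhere. The resulting $Q$ has cost $1+O(\varepsilon)$. Its poles are chosen in conjugate pairs, so symmetrizing $Q$ does not raise the degree bound. The constant in $O(\varepsilon)$ is removed by rescaling $\varepsilon$.

Our tool is Hermite's remainder formula. Let $\varphi$ be a proper rational function. The kernel $(1-\varphi(z)/\varphi(\zeta))/(\zeta-z)$ is rational in $z$, with poles among those of $\varphi$. Using it in place of $1/(\zeta-z)$ changes the Cauchy transform of a measure $\varpi$ by at most

$$|\varphi(x)|\int\frac{d|\varpi|(\zeta)}{|\varphi(\zeta)|\,|\zeta-x|}. \tag{19}$$

Call a set a *cell of size $\rho$* if $|\zeta|\lesssim\rho\lesssim-\operatorname{Im}\zeta$ on it. The function $\Theta_\rho=(j\rho-z)/(j\rho+z)$ has modulus at least $1+c$ on such a cell. Taking $\varphi=\Theta_\rho^p/(z+j\rho)^2$ gives an approximant with one pole, at $-j\rho$, of order $p+2$, and error

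$$\lesssim\|\varpi\|\,e^{-cp}\,\frac{\rho^2}{(\rho+|x|)^3}. \tag{20}$$

So a cell of mass $O(\rho)$ costs $O(\ell)$ poles at accuracy $\varepsilon^2$. In the same way $J_0$ costs $O(\ell)$ poles at $s=-1$.

### 5.3 The order law

**Theorem 5.1.** *Assume (H1), (H2) and $m>0$. Then*

$$k(\varepsilon,0)=\Big(\frac m{\pi^2}+o(1)\Big)\log^2\frac1\varepsilon\qquad(\varepsilon\to0).$$

*Equivalently, the infimum of (1) over controllers of order at most $k$ exceeds $\gamma_*$ by $\exp(-(\pi+o(1))\sqrt{k/m})$.*

**Proof.** 1) *Lower bound.* Let $Q$ have cost at most $1+\varepsilon$. We may assume $\deg Q\le m\ell^2$. At an edge of finite index $\nu$, let $\zeta_l$ be the poles of $Q$ in the variable $z$. Lemma 3 applies to

$$\Theta=\prod_l\frac{z-\bar\zeta_l}{z-\zeta_l},\qquad R=\Theta Q^*,$$

because $|R|\le\|Q\|_\infty=O(1)$. Integrating (13) gives

$$\int_{\varepsilon^{1/\nu}}^{1/\ell}\log\frac1{|\Theta(jy)|}\,\frac{dy}y\ \ge\ \frac{\ell^2}{4\nu}-O(\ell\log\ell).$$

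As in [9], each pole contributes at most

$$\int_0^\infty\log\left|\frac{y+|\zeta_l|}{y-|\zeta_l|}\right|\frac{dy}y=\frac{\pi^2}2.$$

A pole with $|\zeta_l|\ge r$ contributes only $O(1/\ell)$. Thus at least $\ell^2/(2\pi^2\nu)-O(\ell\log\ell)$ poles lie within $r$ of $j\omega_e$, and as many lie near $-j\omega_e$. Summing over the edges gives the lower bound.

2) *Continuation of $h$.* For the upper bound take $\theta\le\eta$ and consider the sector

$$\Sigma=\{\rho_1\le|\zeta|\le\rho_2,\ |\operatorname{Im}w|\le\pi/2-\theta\},\qquad w=\log(j\zeta/\delta).$$

Here $M_1\delta\le\rho_1\lesssim\delta$ with $M_1$ large, and $\rho_2\asymp1$ is small. The two straight sides of $\Sigma$ lie on $\Gamma_e$. The rest of $\Gamma_e$ consists of cells of sizes $\delta$ and $1$, and costs $O(\ell)$ poles.

Continue $h$ into $\Sigma$ from each straight side. At a crossing edge, (17) shows that both continuations are holomorphic and $O(|\zeta|^\kappa)$.

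At a nested edge $Z_\delta/(\xi(0)\zeta^{\mu(0)})$ is uniformly close to 1. The solutions of $\xi(0)\zeta^{\mu(0)}=\Phi_0(\infty)$, if there are any, form a horizontal arithmetic progression in the plane of $\log\zeta$. Excluding finitely many values of $\theta$, we can surround them by small equal discs which miss the straight sides on both sheets. Choose $\rho_1,\rho_2$ so that the circular sides miss them too. For $M_1$ large and $\rho_2$ small, Rouché's theorem shows that $h$ has one pole in each disc lying in the sector, and is bounded outside the discs. Each continuation therefore has $O(\ell)$ poles in $\Sigma$.

3) *Quadrature.* Put

$$E=e^{j\tau w^2},\qquad \tau=\frac{\nu+2\eta}{\pi-2\theta}.$$

We have $|E|=(\delta/|\zeta|)^{\nu+2\eta}$ on the right side of $\Sigma$, and the reciprocal value on the left. The zeros of $1-E$ in $\Sigma$ are simple and lie on the imaginary $\zeta$-axis. Their number is at most $\tau\ell^2/(2\pi\nu^2)$.

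The points of that axis where $E=-1$ have logarithmic spacing $O(1/\log M_1)$. We may therefore also require $E=-1$ at the midpoints of the circular sides. Then $1/(1-E^{\pm1})$ is bounded on those sides.

In each of the two straight integrals insert

$$1=\frac1{1-E}+\frac1{1-E^{-1}}.$$

Keep the small summand in place, and move the other across $\Sigma$ to the side where it is small. The residues form a stable rational function. Its degree is at most $\tau\ell^2/(2\pi\nu^2)+O(\ell)$, because both integrals use the same zeros of $1-E$. The circular sides are cells and cost $O(\ell)$ poles.

4) *Remainder.* We are left with integrals over the straight sides, of density $O(|\zeta|^\kappa(\delta/|\zeta|)^{\nu+2\eta})$. Cut them into $O(\ell)$ cells of sizes $\rho=2^l\rho_1$ and apply (20) with $p=0$. This takes $O(\ell)$ poles, and the error is

$$\lesssim M_1^{-\eta}\,\delta^{\nu+\eta}\sum_\rho\rho^{\sigma-1-\eta}\Big(\frac\rho{\rho+|x|}\Big)^3\lesssim M_1^{-\eta}\Lambda(x),$$

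since $-3<\sigma-1-\eta<0$. These constants do not depend on $M_1$, so (18) holds for $M_1$ large.

Counting both $\pm j\omega_e$, the total degree is at most

$$\ell^2\sum_{\nu_e<\infty}\frac{\nu_e+2\eta}{\pi(\pi-2\eta)\,\nu_e^2}+O(\ell).$$

Let $\varepsilon\to0$ and then $\eta\to0$. □

## 6 Model II: the cost of a pole shift

**Theorem 6.1.** *Assume (H1), (H2) and $m>0$. There is $\alpha_0>0$ such that, uniformly for $0\le\alpha\le\alpha_0$ and small $\varepsilon$,*

$$k(\varepsilon,\alpha)\asymp\log^2(1/\varepsilon)+\alpha\,\varepsilon^{-1/\nu_*}.$$

**Proof.** 1) Take an edge of index $\nu_*$ and the Blaschke product from the preceding proof. If $y_*>\alpha/2$ in (15), then $\alpha\varepsilon^{-1/\nu_*}=O(1)$. Otherwise each pole contributes at most

$$\log\frac{\alpha+y_*}{\alpha-y_*}\le\frac{3y_*}\alpha$$

to $-\log|\Theta(jy_*)|$, so $\deg Q\ge\alpha/(3y_*)$. Together with Theorem 5.1 this gives the lower bound.

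2) For the upper bound fix $\eta=1/2$. Choose $\alpha_0$ below $r/2$, 1 and the stability margins of $A_F,A_L$. At each edge of finite index put $\alpha_e=\max(\alpha,\delta)$. The part of $\Gamma_e$ with $|\operatorname{Re}\zeta|\ge\alpha_e$ consists of $O(\ell)$ cells of sizes $2^l\alpha_e$, $l\geq0$. Each costs $O(\ell)$ poles at $-j2^l\alpha_e$.

On the remaining part use (19) with

$$\varphi=\Theta_{\alpha_e}^{M_2p}\left(\frac{\delta\,(1-\Theta_{\alpha_e}^p)}z\right)^2,\qquad p=\lceil\alpha_e/\delta\rceil,$$

where $M_2$ is a large integer. Its only pole is $-j\alpha_e$, of order $(M_2+2)p$. On the real axis $|\varphi|\lesssim(\delta/|v|)^2$.

On this part of the contour $\log|\Theta_{\alpha_e}(\zeta)|\gtrsim|\zeta|/\alpha_e$ and $|\zeta|\gtrsim\delta$. Hence

$$1/|\varphi(\zeta)|\lesssim(|\zeta|/\delta)^2e^{-cM_2|\zeta|/\delta},\qquad |\zeta-x|\gtrsim|x+j\delta|.$$

The error (19) is therefore at most $\vartheta\delta^\kappa(\delta/|x+j\delta|)^3\le\vartheta\Lambda(x)$, where $\vartheta\to0$ as $M_2\to\infty$. This proves (18) with $O(\ell^2+\alpha/\delta)$ poles, all in $\operatorname{Re}s\le-\alpha$. Finally, $\delta\ge\varepsilon^{1/\nu_*}$ at every edge. □

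## 7 Model I: the cost of a distance to instability

As in [1], the constraint is $\|(sI-A_{\rm cl})^{-1}\|_\infty\le1/\beta$ with $A_{\rm cl}$ Hurwitz. Both the order and the realization of the controller are free.

**Theorem 7.1.** *Assume (H1), (H2) and $m>0$. Then, as $\beta\to0$,*

$$\gamma^{\rm I}(\beta)-\gamma_*\asymp\big(\beta/\log(1/\beta)\big)^{\nu_*}.$$

*The upper bound is achieved by controllers of order $O(\log^2(1/\beta))$.*

**Proof.** Write $\nu=\nu_*$, and let $R_F,R_L$ be the resolvents of $A_F,A_L$.

1) *Lower bound.* By a Neumann series, a feasible closed loop has resolvent norm at most $2/\beta$ on $\operatorname{Re}s\ge-\beta/2$. By (5), the plant block of this resolvent is

$$R_F+R_F(BQC-BF)R_L.$$

Since $\|R_FB\|\,\|CR_L\|\gtrsim(1+|s|)^{-2}$, we get $|Q(s)|\lesssim(1+|s|)^2/\beta$ on that half-plane. Laplace inversion shows that the impulse response $\psi$ of $Q/(1+s)^4$ satisfies $|\psi(t)|\lesssim\beta^{-1}e^{-\beta t/2}$.

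Suppose the cost is at most $1+\varepsilon$, where $\varepsilon=(c_1\beta/\log(1/\beta))^\nu$ and $c_1\le1$ is fixed. Put

$$t_0=\frac{2(\nu+4)}\beta\log\frac1\beta,\qquad Q_1(s)=(1+s)^4\int_0^{t_0}\psi(t)e^{-st}\,dt.$$

On the axis near an edge of index $\nu$ we have $|Q-Q_1|\lesssim\beta^{\nu+2}$, which is less than $\varepsilon$ for small $\beta$. With $\Theta=e^{jt_0z}$, the function $R=\Theta Q_1^*$ is $O(\beta^{-2})$ on $U$, hence at most $\varepsilon^{-3}$.

So Lemma 3 applies with $p=3$, and (15) yields $t_0M_*\varepsilon^{1/\nu}\ge1$. This is false if $c_1<1/(2(\nu+4)M_*)$.

2) *Growth to the left of the axis.* For the upper bound take $Q$ from the proof of Theorem 6.1 with $\alpha=\ell\varepsilon^{1/\nu}$. Its degree is $O(\ell^2)$. Each of its poles $s_l$ has multiplicity $O(\ell)$, and at each edge their distances to the axis grow geometrically from $\alpha_e\ge\alpha$. Counting multiplicities, $\sum1/|\operatorname{Re}s_l|\lesssim\ell/\alpha$.

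Let $\lambda=c_2\alpha$ with $c_2\le1/2$. The maximum principle in the left half-plane gives, for $-\lambda\le\operatorname{Re}s\le0$,

$$|Q(s)|\le\|Q\|_\infty\prod_l\left|\frac{s+\bar s_l}{s-s_l}\right|\le\|Q\|_\infty\prod_l\Big(1+\frac{4\lambda}{|\operatorname{Re}s_l|}\Big)\lesssim\varepsilon^{-O(c_2)}.$$

Fix $c_2$ so small that $\lambda Q(s-\lambda)$ has $H_\infty$ norm less than 1 for small $\varepsilon$.

3) *Realization.* By the bounded real lemma [14], $\lambda Q(s-\lambda)$ has a minimal realization $(A',B',C',D')$ with

$$A'+A'^T\preceq-B'B'^T,\qquad A'+A'^T\preceq-C'^TC'.$$

Realize $Q$ with $A_Q=A'-\lambda I$, $B_Q=B'/\sqrt\lambda$ and $C_Q=C'/\sqrt\lambda$. Let $R_Q=(j\omega I-A_Q)^{-1}$. For $x=R_Qu$ we have

$$\lambda\|x\|^2+\tfrac12\|C'x\|^2\le\|u\|\,\|x\|,$$

and the adjoint inequality holds with $B'^T$. Hence $R_Q$, $C_QR_Q$ and $R_QB_Q$ are all $O(1/\lambda)$.

In the coordinates $(x,x_Q,x-\hat x)$ the closed loop of (5) is block triangular. Its resolvent has diagonal blocks $R_F,R_Q,R_L$ and off-diagonal blocks

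$$R_FBC_QR_Q,\qquad R_QB_QCR_L,\qquad R_F(BQC-BF)R_L.$$

All are $O(1/\lambda)$ on the axis, and the change of coordinates has bounded condition number. The distance to instability is therefore at least $c\,\varepsilon^{1/\nu}\log(1/\varepsilon)$. Choose $\varepsilon$ to make this equal to $\beta$. □

**Remark 7.2.** The two thresholds are not interchangeable. Take $\nu_*=1$ and a target loss $\varepsilon$. Model I permits $\beta$ up to a constant times $\varepsilon\log(1/\varepsilon)$, and no increase in order changes this. Model II permits $\alpha\asymp\varepsilon\log^2(1/\varepsilon)$ at order $O(\log^2(1/\varepsilon))$, and any $\alpha\le\alpha_0$ if enough states are added.

## 8 The double integrator

The benchmark of [1] violates (H1), because the $b_i$ vanish at $0$ and $\infty$. Such zeros do not affect the order law.

**Proposition 8.1.** *Let $b_i=b_i'd$, where $(a_i,b_i')$ satisfies (H1), and $d\in RH_\infty$ has all its zeros on the extended imaginary axis, none at an edge. Suppose $|a|<\gamma_*$ at these zeros. Then the primed problem has the same optimal value, and*

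$$k'(\varepsilon,0)-O(1)\le k(\varepsilon,0)\le k'(\varepsilon/2,0)+O(1).$$

**Proof.** The map $Q\mapsto dQ$ preserves the cost and adds $O(1)$ to the degree.

Conversely, let $X\in RH_\infty$ have primed cost less than $\gamma$, where $\gamma>|a|$ at the zeros of $d$. At a zero $s_0$ of order $p$, the open constraint disc of level $\gamma$ contains $0$ and $X(s_0)$. Let $\phi$ be the Möbius map of the unit disc onto it with $\phi(0)=0$ and $\phi'(0)>0$. Write $X(s_0)=\phi(w_0)$ and put

$$h_{s_0}=\frac{\phi\big(w_0\,t^p/(t+1)^p\big)}{X(s_0)},\qquad t=\frac{s-s_0}\lambda.$$

If $s_0=\infty$ use $t=1/(\lambda s)$. If $X(s_0)=0$ use $h_{s_0}=t^p/(t+1)^p$.

Each factor is stable, bounded uniformly in $\lambda$, and vanishes to order $p$ at $s_0$. Away from $s_0$ it tends to 1 as $\lambda\to0$, and $X(s_0)h_{s_0}$ stays in the disc. So $Q=X\prod h_{s_0}/d$ lies in $RH_\infty$, has degree at most $\deg X+2\deg d$, and has cost at most $\gamma+o(1)$. Both assertions follow. □

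In [1] the plant is $1/s^2$, with sensitivity $S$ and complementary sensitivity $T=1-S$. The channels are $S/0.85$, $S/1.3$, $T/0.707$ and $wT$, on the bands $[0,0.5]$, $[0.5,2]$, $[2,4]$ and $[4,\infty]$, where

$$w=\frac{w_1}{w_2}=\frac{0.2634s^2+1.659s+5.333}{0.0001s^2+0.014s+1}.$$

**Corollary 8.2.** *This problem has no optimal controller of finite order, and $k(\varepsilon,0)\sim(m/\pi^2)\log^2(1/\varepsilon)$ with $2<m\le3$.*

**Proof.** 1) We first bound $\gamma_*$ from below. The function $g=(s^2+4)^{-1/2}/w_2$ belongs to $H^1$, so $\int gT\,d\omega=0$. Substituting $T=1-S$ for $|\omega|<2$ gives

$$\operatorname{Re}\int_0^2g\le f(K)\left[0.85\int_0^{0.5}|g|+1.3\int_{0.5}^2|g|+0.707\int_2^4|g|+\int_4^\infty|g/w|\right].$$

On the axis $|1/w_2|\le1.001$ and $|w_1|\ge0.26\,\omega^2$. On $[0,2]$ we have $\operatorname{Re}(1/w_2)\ge0.999$. The left side is thus at least $0.999\,\pi/2>1.569$. The bracket is at most

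$$1.001\big(0.85\arcsin\tfrac14+1.3\arccos\tfrac14+0.707\operatorname{arcosh}2\big)+\frac{2-\sqrt3}{8\cdot0.26}<3.$$

Hence $\gamma_*>0.52$. The controllers computed in [1] give $\gamma_*<1$.

2) Proposition 8.1 applies with $d=s^2/(\det(sI-A_F)\det(sI-A_L))$, since $a$ vanishes at $0$ and $\infty$. The edges $0.5$ and $4$ are nested, the latter because $|w(4j)|>6>1/0.707$. The circles at $\omega=2$ cross when $1/2.007<\gamma_*<1/0.593$, which holds by step 1. So the primed problem satisfies (H2).

If the edge at 2 had infinite index, the optimal $T$ would be identically equal to a nonreal intersection point of the two circles. This contradicts real symmetry. Thus $m=2+1/\nu$ with $\nu$ finite, and Theorem 5.1 applies. □

We have not determined the index at $\omega=2$. Theorems 6.1 and 7.1 are not claimed for this example, since the factors $h_{s_0}$ can put poles arbitrarily close to the axis.

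## 9 Conclusion

For scalar multiband problems satisfying (H1) and (H2), an edge of index $\nu$ costs asymptotically $\log^2(1/\varepsilon)/(\pi^2\nu)$ states. This holds for every design method, with or without weights. When some edge has finite index, a small pole shift can be paid for in controller order, whereas a distance to instability must be paid for in performance. Overlapping bands, uncovered frequencies, tangent circles and multivariable channels are not covered by our proofs.
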